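\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, mathtools, hyperref, cite}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Czu}{C_{\mathrm{0u}}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\defeq}{\coloneqq}
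\newcommand{\myqed}{\hfill $\blacktriangle$}

\begin{document}

\title{Zero-Error Capacity With Noisy Feedback:\\ A Random Utility Formula for\\ Ternary and Planar Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error-free communication over discrete memoryless channels with noisy feedback is
studied, for variable-length codes in which the receiver decides when the transmission
ends.
With noiseless feedback, one forbidden transition in the forward channel is known to
make the zero-error capacity equal to the Shannon capacity.
How much of this rate survives a feedback link that has no forbidden transitions is
determined for two classes of forward channels: all channels with at most three inputs,
and all channels with a planar confusability graph in which every output is reachable
from at most two inputs.
For these, the zero-error capacity with coded feedback over any such link of sufficiently
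large capacity has a single-letter formula.
It is the maximum, over input distributions, of the mutual information minus the
divergence from the posterior to the nearest \emph{random utility model}, i.e., the
nearest rule that ranks the inputs at random and selects the best one compatible with
the output.
Uncoded feedback approaches the same value as its noise vanishes.
This rate is achievable over every channel, although it is not always optimal.
Hence the Shannon capacity is attainable with zero error whenever the posterior under a
capacity-achieving input is a random utility model.
That condition is shown to be necessary in the two classes above, and also for all
channels whose sets of compatible inputs are closed under unions of intersecting sets.
\end{abstract}


\section{Introduction}
\label{sec:intro}

\IEEEPARstart{F}{eedback} and variable-length coding can remove decoding errors
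altogether at no cost in rate.
Suppose that a discrete memoryless channel (DMC) has a \emph{disprover}, i.e., an output
that some input cannot produce.
Then its zero-error capacity with noiseless feedback equals its Shannon capacity
\cite{burnashev, massey}; see also \cite{bunte+lapidoth}.
Kova\v{c}evi\'c, Wang, and Tan \cite{kwt} extended this theorem to channels with states.
The schemes behind these results all depend on the transmitter being \emph{certain} of
what the receiver has seen.
An arbitrarily small amount of noise on the return link can take that certainty away.

It is therefore natural to ask whether the theorem is stable under feedback noise and,
if it is not, how large the loss is.
Noisy and coded feedback are among the open problems listed in \cite[Sec.~VI]{kwt}.
Following Massey \cite{massey}, Asadi and Devroye \cite{ad1} showed that, if both links
have disprovers, one can achieve the zero-undetected-error capacity $\Czu$ of the forward
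channel \cite{forney}.
They gave further achievable rates in \cite{ad2}.
The lower bound $\Czu$ meets the Shannon capacity if the channel law factorizes on its
support, $W(y|x) = \alpha(x)\beta(y)$ \cite{csiszar+narayan}, which includes all channels
whose input-output graph has no cycles \cite{pinsker}.
These results leave the question open already for the noisy typewriter on three letters.

In the present work we answer it for all channels with at most three inputs and for a
class of planar channels of arbitrary size.
The answer involves a notion from the theory of choice.
Every output presents the receiver with a \emph{menu}, the set of inputs that could have
produced it, and the posterior distribution describes how the true input is ``chosen''
from this menu.
In the classes just mentioned, the Shannon capacity survives feedback noise exactly when
these choices look like those of a rational agent with random preferences.
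Otherwise the loss is the divergence from the nearest such agent, and it does not shrink
as the feedback noise goes to zero.

\subsection{Model, Definitions, and Notation}
\label{sec:definitions}

The forward channel is a DMC $W(y|x)$, $x \in \calX$, $y \in \calY$.
The feedback link is an independent DMC $V(z|b)$, $b \in \calB$, $z \in \calZ$, which is
used once after every use of $W$.
All alphabets are finite, and every output is reachable from some input.
We call $V$ \emph{positive} if $V(z|b) > 0$ for all $b$ and $z$.
Logarithms are to the base $2$, $h(\cdot)$ is the binary entropy, $d(\cdot,\cdot)$ is the
Hamming distance, and $C(W) = \max_P I(P,W)$ is the Shannon capacity.
Rounding to integers is ignored.

\begin{definition}
\label{def:code}
An $(\ell, |\calM|)$ \emph{zero-error code} for $(W,V)$, for a message $M$ uniform over
$\calM$, consists of:
\begin{itemize}
\item[1)] Forward encoders $X_n = f_n(M, Z^{n-1})$, $n \geq 1$;
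\item[2)] Feedback encoders $B_n = \varphi_n(Y^n)$, $n \geq 1$;
\item[3)] A stopping time $\tau \geq 1$ of the filtration $\{\sigma(Y^n)\}$, with
$\E[\tau] \leq \ell$;
\item[4)] Decoders $g_n$ such that $g_\tau(Y^\tau) = M$ with probability one.
\end{itemize}
The feedback is \emph{uncoded} if $\calB = \calZ = \calY$ and $B_n = Y_n$.
\myqed
\end{definition}

The zero-error capacity $C_0(W,V)$ is the upper limit of $\frac{1}{\ell}\log|\calM|$, as
$\ell \to \infty$, for the largest such codes.
Its analog for uncoded feedback is $C_0^{\mathrm{unc}}(W,V)$.
The rate that survives feedback noise is
\begin{equation}
\label{eq:cstar}
  C_0^*(W) \defeq \sup_{V \text{ positive}} C_0(W,V) .
\end{equation}
The supremum allows arbitrarily large alphabets and arbitrarily weak noise.

Recall that $\Czu(W)$ is the largest rate of block codes without feedback whose decoder
never errs and declares an erasure with vanishing (maximal) probability.
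We refer to these as \emph{erasure-only codes}.
It is known that $\Czu(W) > 0$ if and only if $W$ has a disprover \cite[Sec.~II]{bls}.
Repeating an erasure-only code until it succeeds shows that $\Czu(W) \leq C_0(W,V)$ for
every $V$.

\begin{remark}
\label{rem:stop}
As in \cite{ppv} and \cite[Def.~1]{kwt}, the stopping time belongs to the receiver.
With noisy feedback this amounts to one reliable termination signal per message.
Nothing essential depends on this convention.
Each of our schemes repeats a fixed-length feedback code that never errs and rarely erases,
and every such code yields a code in the sense of Definition~\ref{def:code}.
Hence all our theorems hold also for the zero-undetected-error capacity with noisy
feedback, whose definition involves no termination signal.
\myqed
\end{remark}

The \emph{menu} of an output $y$ is
\begin{equation}
  N_y \defeq \{ x \in \calX : W(y|x) > 0 \} ,
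\end{equation}
and $N(\by) \defeq N_{y_1} \times \cdots \times N_{y_n}$ for $\by \in \calY^n$.
An \emph{array} is a collection of nonnegative numbers $a(x|N)$ indexed by the pairs
$x \in N \subseteq \calX$.
A \emph{ranking} is a bijection $u : \calX \to \{1, \ldots, |\calX|\}$, and the \emph{top}
of $N$ is the element of $N$ with the largest $u(x)$.

\begin{definition}
\label{def:rum}
An array $a$ is a \emph{random utility model} \cite{block+marschak} if there is a random
ranking $U$ such that, for all $x \in N \subseteq \calX$,
\begin{equation}
  a(x|N) = \prob[\, x \text{ is the top of } N \text{ under } U \,] .
\end{equation}
The polytope of all such arrays is denoted by $\calR$.
\myqed
\end{definition}

For a compact convex set $\calK \supseteq \calR$ of arrays with entries in $[0,1]$, let
\begin{equation}
\label{eq:J}
  J_\calK(P,W) \defeq \max_{a \in \calK} \sum_{x,y} P(x) W(y|x) \log \frac{a(x|N_y)}{P(x)} .
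\end{equation}
Terms with $P(x)W(y|x) = 0$ are omitted from all sums of this kind.
The sum is upper semicontinuous in $(P,a)$, so all maxima below are attained.
Writing $P_Y$ and $P_{X|Y}$ for the output distribution and the posterior, we have
$J_\calR(P,W) = I(P,W) - \Delta(P,W)$, where
\begin{equation}
\label{eq:Delta}
  \Delta(P,W) \defeq \min_{a \in \calR} \sum_y P_Y(y)\,
     D\big( P_{X|Y}(\cdot|y) \,\big\|\, a(\cdot|N_y) \big) .
\end{equation}
We say that \emph{the posterior is a random utility model} if $\Delta(P,W) = 0$.

\begin{remark}
With an unrestricted reverse channel in place of $a(x|N_y)$, \eqref{eq:J} is the usual
variational formula for $I(P,W)$ \cite{blahut}.
At the other end, the arrays $a(x|N) = \theta(x) / \sum_{x' \in N} \theta(x')$ of Luce
\cite{luce} are special random utility models.
The choice $\theta = P$ in \eqref{eq:J} gives Forney's lower bound on $\Czu$
\cite{forney}, and the factorization of \cite{csiszar+narayan} makes the posterior a Luce
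array.
\myqed
\end{remark}

\begin{definition}
\label{def:classes}
The channel $W$ is called:
\begin{itemize}
\item \emph{ternary} if $|\calX| \leq 3$, the output alphabet being arbitrary;
\item \emph{planar} if every menu has at most two elements and the graph on $\calX$ whose
edges are the two-element menus is planar;
\item \emph{union-closed} if the union of any two intersecting menus is again a menu.
\myqed
\end{itemize}
\end{definition}

A channel is union-closed if, for instance, its menus are all the nonempty subsets of
$\calX$, or all the intervals of an ordered alphabet.
So is every additive channel with inputs $1, \ldots, q$ whose noise is supported on $q$ or
more consecutive integers.

\subsection{Main Results and Outline}
\label{sec:outline}

Section~\ref{sec:achievability} shows that the rate $\max_P [\,I - \Delta\,]$ is achievable
over every DMC, provided that the feedback link has capacity larger than $\log|\calY|$.
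It is also approached by uncoded feedback with vanishing noise (Theorem~\ref{thm:ach}).

Section~\ref{sec:capacity} contains the main result (Theorem~\ref{thm:capacity}): for
ternary and planar channels this rate equals $C_0^*(W)$.
Among its consequences are the exact value of $C_0^*$ for every cyclic typewriter channel,
and an upper bound on $\Czu$ of the three-letter typewriter that improves the one in
\cite{blstri}.
We also show that the formula does not hold for all DMCs.

In Section~\ref{sec:criterion} we prove that a ternary, planar, or union-closed channel has
$C_0^*(W) = C(W)$ if and only if the posterior under some capacity-achieving input is a
random utility model (Theorem~\ref{thm:criterion}).
The condition is sufficient for every DMC.
We have not been able to prove its necessity outside these three classes.

Section~\ref{sec:trusted} adds a noiseless or binary-input link in parallel to a positive
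link of large capacity.
For ternary and planar channels with a disprover, $\Delta$ turns out to be exactly the
zero-undetected-error capacity that the added link needs in order to remove the loss
(Theorem~\ref{thm:trusted}).
Section~\ref{sec:conclusion} lists open problems.


\section{Zero-Error Capacity: Achievable Rates}
\label{sec:achievability}

A noisy link lets the transmitter guess what the receiver saw, but not prove it.
In the scheme below the guess is used only to select a short \emph{certificate} of the
transmitted word, and the certificate is a true statement about that word whether or not
the guess was right.
Sending, in a later block, information that resolves an earlier one goes back to Ahlswede
\cite{ahlswede}.
The use of a sum of ranks is borrowed from Sperner codes for acyclic graphs; see
\cite[App.~A]{bls}.

\begin{theorem}
\label{thm:ach}
Let $W$ be any DMC.
\begin{itemize}
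\item[(a)] If $C(V) > \log|\calY|$, then $C_0(W,V) \geq \max_P J_\calR(P,W)$.
\item[(b)] For every $\eta > 0$ there is a $\delta_0 > 0$ such that
$C_0^{\mathrm{unc}}(W,V) \geq \max_P J_\calR(P,W) - \eta$ whenever
$V(y|y) \geq 1 - \delta_0$ for all $y$.
\end{itemize}
\end{theorem}

Fix a distribution $P$, an array $a \in \calR$ with positive entries, and $\epsilon > 0$.
Let
\begin{equation}
\label{eq:r}
  r \defeq - \sum_{x,y} P(x) W(y|x) \log a(x|N_y) .
\end{equation}
Call $(\bx, \by) \in \calX^n \times \calY^n$ \emph{good} if $\bx \in N(\by)$ and
$\prod_i a(x_i|N_{y_i}) \geq 2^{-n(r+\epsilon)}$.
By the law of large numbers, an input word of type $P$ and its output form a good pair
with probability tending to one.

\begin{lemma}
\label{lem:cert}
There is a $\delta > 0$ such that, for all large $n$, there exist a map
$\gamma : \calX^n \times \calY^n \to \{0,1\}^{n(r+4\epsilon)}$ and sets
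$A_c \subseteq \calX^n$, $c \in \{0,1\}^{n(r+4\epsilon)}$, with the following properties:
\begin{itemize}
\item[(i)] $\bx \in A_{\gamma(\bx,\bz)}$ for all $\bx$ and $\bz$;
\item[(ii)] If $(\bx,\by)$ is good and $d(\by,\bz) \leq \delta n$, then
$A_{\gamma(\bx,\bz)} \cap N(\by) = \{\bx\}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Say that a sequence of rankings $(u_1, \ldots, u_n)$ \emph{explains} $(\bx,\by)$ if $x_i$
is the top of $N_{y_i}$ under $u_i$ for every $i$.
Independent copies of the random ranking that defines $a$ explain a given good pair with
probability at least $2^{-n(r+\epsilon)}$.
A list of $2^{n(r+2\epsilon)}$ independent sequences therefore misses this pair with
probability at most $\exp(-2^{n\epsilon})$.
There are only exponentially many pairs, so we may fix a list $(u_1^j, \ldots, u_n^j)$,
$1 \leq j \leq 2^{n(r+2\epsilon)}$, in which every good pair is explained.

Choose $\delta$ so small that a Hamming ball of radius $4|\calX|\delta n$ in $\calX^n$ has
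at most $2^{n\epsilon}$ elements.
Greedy coloring gives a map $\chi$ on $\calX^n$, with at most $2^{n\epsilon}$ values, such
that distinct words of the same color are at distance larger than $4|\calX|\delta n$.

Given $(\bx,\bz)$, look for a $\tilde{\by}$ such that $d(\tilde{\by},\bz) \leq \delta n$
and $(\bx,\tilde{\by})$ is good.
Let $j$ be the index of a sequence explaining $(\bx,\tilde{\by})$, and put $j = 1$ if there
is no such $\tilde{\by}$.
Define
\begin{equation}
  \gamma(\bx,\bz) \defeq \Big( j,\ \sum_{i=1}^n u_i^j(x_i),\ \chi(\bx) \Big) ,
\end{equation}
which takes at most $2^{n(r+4\epsilon)}$ values for large $n$.
Let $A_{(j,s,\kappa)}$ consist of the words $\bx'$ with $\sum_i u_i^j(x'_i) = s$ and
$\chi(\bx') = \kappa$.
Property (i) is immediate.

In the setting of (ii) a suitable $\tilde{\by}$ exists, because $\by$ is one, and the chosen
one satisfies $d(\by,\tilde{\by}) \leq 2\delta n$.
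Let $x_i^*$ be the top of $N_{y_i}$ under $u_i^j$.
Then $x_i = x_i^*$ wherever $y_i = \tilde{y}_i$.
Hence every $\bx' \in A_{\gamma(\bx,\bz)} \cap N(\by)$ satisfies
\begin{align}
\nonumber
  \sum_i \big( u_i^j(x_i^*) - u_i^j(x'_i) \big)
    &= \sum_i \big( u_i^j(x_i^*) - u_i^j(x_i) \big) \\
    &\leq 2|\calX|\delta n .
\end{align}
Each term on the left is nonnegative, and is at least one if $x'_i \neq x_i^*$.
All these words $\bx'$, among which is $\bx$, thus lie within distance $2|\calX|\delta n$
of $\bx^*$.
As they have the same color, they coincide.
\end{IEEEproof}

\vspace{2mm}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]
If $W$ has no disprover, then every menu is $\calX$ and $J_\calR = 0$.
So assume that $\Czu(W) > 0$.
Take an optimal pair $(P,a)$, mix $a$ slightly with the uniformly random ranking, and then
perturb $P$.
This gives a positive $a \in \calR$ and a rational $P$ with
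$H(P) - r \geq \max_{P'} J_\calR(P',W) - \epsilon$.
We may assume that $H(P) - r > 5\epsilon$.

A \emph{round} begins with $K$ blocks of length $n$.
In block $k$ the transmitter sends a word $\bx_k$ of type $P$, and $\by_k$ is received.
By the end of block $k+1$ the transmitter has an estimate $\bz_k$ of $\by_k$, and
$d(\by_k,\bz_k) \leq \delta n$ with probability tending to one.
In case (a) the receiver ensures this by sending $\by_k$ during block $k+1$ with an
ordinary code for $V$.
In case (b) we take $\delta_0 = \delta/2$ and let $\bz_k$ be the feedback itself.
The transmitter computes $c_k = \gamma(\bx_k,\bz_k)$.

The words of type $P$ can represent $n(H(P) - \epsilon)$ bits injectively.
The word $\bx_k$ represents the certificate $c_{k-2}$ (a dummy string if $k \leq 2$) and
$n(H(P) - r - 5\epsilon)$ new message bits.
After one idle block, $c_{K-1}$ and $c_K$ are sent with an erasure-only code for $W$.
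This takes $O(n)$ channel uses, with a constant that does not depend on $K$.

If the last code is not erased, the receiver processes the blocks in the order
$k = K, \ldots, 1$.
If $A_{c_k} \cap N(\by_k)$ consists of a single word, it accepts this word and reads
$c_{k-2}$ from it.
It stops if all $K$ words are accepted.
Otherwise it waits for the next round, in which the transmitter starts afresh with the same
message.

By Lemma~\ref{lem:cert}(i), $\bx_k$ belongs to $A_{c_k} \cap N(\by_k)$ whatever happens on
the feedback link.
By backward induction every accepted word is thus correct, and the code is zero-error.
By Lemma~\ref{lem:cert}(ii), each round succeeds with probability tending to one as
$n \to \infty$, uniformly in the message.
The expected number of rounds therefore tends to one.
Letting $n \to \infty$ and then $K \to \infty$, we obtain the rate $H(P) - r - 5\epsilon$,
which is within $6\epsilon$ of $\max_{P'} J_\calR(P',W)$.
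\end{IEEEproof}


\section{Zero-Error Capacity: Ternary and Planar Channels}
\label{sec:capacity}

We now show that, for two classes of channels, no amount of interaction over a positive
link improves on Theorem~\ref{thm:ach}.
The closest earlier converses concern channels without feedback.
Bunte, Lapidoth, and Samorodnitsky \cite{bls} proved a conjecture of Ahlswede, Cai, and
Zhang \cite{acz} that $\Czu$ tends to the Sperner capacity as the forward noise vanishes.
In \cite{blstri} they showed that $\Czu \leq 1$ for the three-letter typewriter at every
noise level.

\begin{theorem}
\label{thm:capacity}
If $W$ is ternary or planar, then
\begin{equation}
\label{eq:main}
  C_0^*(W) = \max_P \big[ I(P,W) - \Delta(P,W) \big] .
\end{equation}
This is also the value of $C_0(W,V)$ for every positive $V$ with $C(V) > \log|\calY|$, and
the limit of $C_0^{\mathrm{unc}}(W,V)$ as a positive $V$ tends to the noiseless channel.
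\end{theorem}

The proof has three steps, of which the first two apply to all channels.

\subsection{Reduction to a Kraft Inequality}

Fix an $(\ell,|\calM|)$ zero-error code.
Let $\calT_n$ be the set of \emph{transcripts} $t = (m, y^n, z^n)$ that have positive
probability and on which $\tau = n$.
A transcript determines the inputs $x^n$ and $b^n$, and its probability is
\begin{equation}
  p(t) = \frac{1}{|\calM|} \prod_{i=1}^n W(y_i|x_i) V(z_i|b_i) .
\end{equation}
The average input distribution of the code is
\begin{equation}
\label{eq:avg}
  P(x) \defeq \frac{1}{\E[\tau]}\, \E \sum_{i=1}^\tau \one\{X_i = x\} ,
\end{equation}
and $Q(b)$ is defined in the same way from the $B_i$.

A \emph{weight} for $W$ is a function $w(x,y) \geq 0$ that vanishes wherever $W(y|x)$ does.
We write
\begin{equation}
  L(P,W,w) \defeq \sum_{x,y} P(x) W(y|x) \log \frac{W(y|x)}{w(x,y)} ,
\end{equation}
and we call $w$ \emph{$\calK$-bounded} if $\sum_{x,y} w(x,y)\, a(x|N_y) \leq 1$ for all
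$a \in \calK$.

\begin{lemma}
\label{lem:kraft}
Let $w$ and $v$ be weights for $W$ and $V$ such that
\begin{equation}
\label{eq:kraft}
  \sum_{t \in \calT_n} \prod_{i=1}^n w(x_i,y_i)\, v(b_i,z_i) \leq 1
  \quad \text{for all } n .
\end{equation}
Then
\begin{equation*}
  \log|\calM| \leq \E[\tau] \big( L(P,W,w) + L(Q,V,v) \big) + \log(e\ell) .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
We may assume that both $L$'s are finite.
For $t \in \calT_n$ put $q(t) = \prob[\tau = n] \prod_i w(x_i,y_i) v(b_i,z_i)$.
These numbers sum to at most one, so $\sum_t p(t) \log \frac{p(t)}{q(t)} \geq 0$, that is,
\begin{equation*}
  \log|\calM| \leq H(\tau) +
  \E \sum_{i=1}^\tau \log \frac{W(Y_i|X_i) V(Z_i|B_i)}{w(X_i,Y_i)\, v(B_i,Z_i)} .
\end{equation*}
The summands are bounded, and the event $\{\tau \geq i\}$ is determined by $Y^{i-1}$.
The expectation therefore equals $\E[\tau] ( L(P,W,w) + L(Q,V,v) )$.
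Finally, $H(\tau) \leq \log(e\,\E[\tau])$, because the geometric distribution has the
largest entropy for a given mean (cf.\ \cite{ppv}).
\end{IEEEproof}

\vspace{2mm}
The next fact is the standard duality for the entropy of a convex corner \cite{cklms}.

\begin{lemma}
\label{lem:dual}
For every $P$, and every $\calK$ as in \eqref{eq:J}, there is a $\calK$-bounded weight $w$
with $L(P,W,w) = J_\calK(P,W)$.
\end{lemma}
\begin{IEEEproof}
Let $a^*$ attain the maximum in \eqref{eq:J}.
The maximum is finite since $\calR$ contains a positive array.
Put $w(x,y) = P(x) W(y|x) / a^*(x|N_y)$ if $P(x)W(y|x) > 0$, and $w(x,y) = 0$ otherwise.
Then $L(P,W,w) = J_\calK(P,W)$.
For $a \in \calK$, the derivative of the sum in \eqref{eq:J} at $a^*$ in the direction
$a - a^*$ is a positive multiple of $\sum_{x,y} w(x,y) a(x|N_y) - 1$.
By optimality it is at most zero.
\end{IEEEproof}

\subsection{An Upper Bound for All Channels}

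Let $\Gamma$ be the directed graph on the pairs $(x,N)$, $x \in N \subseteq \calX$, with
the arcs
\begin{equation}
\label{eq:arcs}
  (x,N) \to (x',N') \quad \Leftrightarrow \quad x \neq x' \text{ and } x \in N' .
\end{equation}
A \emph{clique} is a set of vertices any two of which are joined in both directions.
Single vertices are cliques, and so is $\{(x,N) : x \in N\}$ for every $N$.
Let $\calR_1$ be the set of arrays whose sum over each clique is at most $1$, and whose
sum over each directed cycle of length $k$ is at most $k-1$.

Among the pairs $(x,N)$ in which $x$ is the top of $N$ under a fixed ranking, the rank
increases strictly along every arc.
These pairs thus span no directed cycle, which shows that $\calR \subseteq \calR_1$.

Let $V^\flat$ be the channel obtained from $V$ by merging all outputs that have the same
menu.
If $V$ is positive, then $V^\flat$ has one output and $C(V^\flat) = 0$.
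The proof below adapts to interactive codes the rank argument used for the Shannon and
Sperner capacities of graphs \cite{haemers, cfgls, blokhuis}.

\begin{lemma}
\label{lem:rank}
For all DMCs $W$ and $V$,
\begin{equation*}
  C_0(W,V) \leq \max_P \min \big\{ I(P,W),\ J_{\calR_1}(P,W) + C(V^\flat) \big\} .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
The main step is to prove \eqref{eq:kraft} for $\calR_1$-bounded weights $w$ and $v$,
where for $v$ the set $\calR_1$ is formed over the alphabet $\calB$.

Let $\bar{w}(x,N) = \sum_{y : N_y = N} w(x,y)$.
To each clique $F$ of $\Gamma$ attach the all-ones matrix $G_F$, which has rank $1$.
To each directed cycle $F$ attach the matrix $G_F$ with $1$ on the diagonal, $-1$ on the
arcs of the cycle, and $0$ elsewhere, which has rank $|F|-1$.
By linear programming duality there are $\lambda_F \geq 0$ with
$\bar{w} \leq \sum_F \lambda_F \one_F$ and $\sum_F \lambda_F \rk G_F \leq 1$.

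We now pass from menus to outputs.
In each $F$ delete the vertices at which $\bar{w} = 0$, together with their rows and
columns in $G_F$.
Replace every other vertex $(x,N)$ by a pair $(x,y)$ with $N_y = N$, chosen with
probability $w(x,y)/\bar{w}(x,N)$, and divide $\lambda_F$ among the outcomes according to
their probabilities.
We obtain a finite family of sets $F$ of input-output pairs, with coefficients $\lambda_F$
and matrices $G_F$, such that
\begin{equation}
\label{eq:cover}
  w \leq \sum_F \lambda_F \one_F , \qquad \sum_F \lambda_F \rk G_F \leq 1 .
\end{equation}
Each $G_F$ has a unit diagonal, and by \eqref{eq:arcs}:
\begin{itemize}
\item[(G1)] $G_F[(x,y),(x',y')] = 0$ if $W(y'|x) = 0$;
\item[(G2)] $G_F[(x,y),(x,y')] = 0$ if $y \neq y'$.
\end{itemize}
The same construction for $v$ gives sets $E$, coefficients $\mu_E$, and matrices $G_E$.

Fix $F_1, \ldots, F_n$ and $E_1, \ldots, E_n$, and consider the transcripts in $\calT_n$
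that have $(x_i,y_i) \in F_i$ and $(b_i,z_i) \in E_i$ for all $i$.
For two of them, $t$ and $t'$, let
\begin{align}
\nonumber
  G[t',t] \defeq \prod_{i=1}^n \, &G_{F_i}[(x'_i,y'_i),(x_i,y_i)] \\[-2mm]
     &\cdot G_{E_i}[(b_i,z_i),(b'_i,z'_i)] .
\end{align}
Suppose that $G[t',t] \neq 0$.
By (G1), $W(y_i|x'_i) > 0$ and $V(z'_i|b_i) > 0$ for all $i$, and so $(m', y^n, z'^n)$ has
positive probability.
On seeing $y^n$ the receiver stops and outputs $m$, hence $m' = m$.
If $t \neq t'$, consider the first difference between the two transcripts in the order
$y_1, z_1, y_2, z_2, \ldots$
The input of the channel use in question is the same in both, so the corresponding factor
vanishes by (G2), a contradiction.
Thus $G$ is an identity matrix.

On the other hand, $G$ is a submatrix of the Kronecker product of the matrices $G_{F_i}$
and the transposes of the matrices $G_{E_i}$.
The number of transcripts considered is therefore at most
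$\prod_i \rk G_{F_i} \rk G_{E_i}$.
Inserting \eqref{eq:cover} and its analog for $v$ into the left-hand side of
\eqref{eq:kraft}, and expanding the product, we bound that side by
\begin{equation}
  \Big( \sum_F \lambda_F \rk G_F \Big)^{n} \Big( \sum_E \mu_E \rk G_E \Big)^{n} \leq 1 .
\end{equation}

Lemmas~\ref{lem:kraft} and \ref{lem:dual} now give
\begin{equation*}
  \log|\calM| \leq \E[\tau] \big( J_{\calR_1}(P,W) + J_{\calR_1}(Q,V) \big) + \log(e\ell) .
\end{equation*}
For $a \in \calR_1$ the numbers $a(\cdot|N)$ sum to at most one and depend on the output
only through its menu.
Hence $J_{\calR_1}(Q,V) \leq I(Q,V^\flat) \leq C(V^\flat)$.

Finally, take $v = V$, and take $w(x,y) = P_Y(y)$ wherever $W(y|x) > 0$.
Each $y^n$ occurs in $\calT_n$ with at most one message, so \eqref{eq:kraft} holds, and
Lemma~\ref{lem:kraft} gives $\log|\calM| \leq \E[\tau] I(P,W) + \log(e\ell)$.
Both bounds involve the same $P$, and the claim follows as $\ell \to \infty$.
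\end{IEEEproof}

\subsection{Tightness of the Bound}

We use the theorem of Lucchesi and Younger \cite{ly} in its planar dual form
\cite[Ch.~55]{schrijver}.
Let a planar directed graph have nonnegative integer arc weights $c_e$.
Then the minimum weight of a set of arcs that meets every directed cycle equals the maximum
number of directed cycles, repetitions allowed, that together use each arc $e$ at most
$c_e$ times.

\begin{lemma}
\label{lem:tight}
Let $W$ be ternary or planar.
For every $a \in \calR_1$ there is an $a' \in \calR$ with $a'(x|N_y) \geq a(x|N_y)$ for all
$y$ and all $x \in N_y$.
Consequently $J_{\calR_1}(P,W) = J_\calR(P,W)$ for all $P$.
\end{lemma}
\begin{IEEEproof}
On one-element menus $a' = 1 \geq a$, so these can be ignored.

Let $W$ be planar; this covers the case $|\calX| \leq 2$.
Replace each edge $\{x,x'\}$ by two opposite arcs, and identify the arc from $x$ to $x'$
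with the vertex $(x,\{x,x'\})$ of $\Gamma$.
A directed cycle of the resulting planar graph, read backwards, is a directed cycle of
$\Gamma$.
The nonnegative numbers $1 - a_e$ therefore sum to at least one over it.
For integer weights $c \geq 0$, let $\mu$ be the common value in the Lucchesi--Younger
theorem.
Summing over an optimal family of cycles gives $\sum_e c_e (1 - a_e) \geq \mu$, i.e.,
\begin{equation}
  \sum_e c_e a_e \leq \sum_e c_e - \mu .
\end{equation}
The right-hand side is the weight of an acyclic set of arcs, and there is a ranking under
which each of these arcs leaves the top of its edge.
Hence $\sum_e c_e a_e \leq \max_{a' \in \calR} \sum_e c_e a'_e$.
By scaling and continuity this holds for all real $c \geq 0$, and the separation theorem
yields an $a' \in \calR$ that dominates $a$ on all arcs.

Now let $|\calX| = 3$.
For each $x$ choose $\sigma(x) \neq x$ so as to maximize
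$s_x \defeq a(\sigma(x)|\{x,\sigma(x)\})$.
The map $\sigma$ has a cycle of length two or three, and along it the vertices
$(\sigma(x),\{x,\sigma(x)\})$ form a directed cycle of $\Gamma$.
Hence $\sum_x s_x \leq 2$.
The vertices $(x,\calX)$ and $(x',\{x,x'\})$ form a clique, so $a(x|\calX) \leq 1 - s_x$.
Since also $\sum_x a(x|\calX) \leq 1$, there is a probability vector $(t_x)$ with
\begin{equation}
  a(x|\calX) \leq t_x \leq 1 - s_x .
\end{equation}
For $N = \{x,x'\}$ we then have
\begin{equation}
  \max\{t_x, a(x|N)\} + \max\{t_{x'}, a(x'|N)\} \leq 1 ,
\end{equation}
because each of the four possible sums is at most one.
So we can choose numbers $t_{xx'} \geq \max\{t_x, a(x|\{x,x'\})\}$ with
$t_{xx'} + t_{x'x} = 1$.

Give the ranking that lists the inputs from the top as $x'', x, x'$ the probability
$t_{xx'} - t_x \geq 0$.
Then $x''$ is the top of $\calX$ with probability $1 - t_x - t_{x'} = t_{x''}$, so the six
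probabilities sum to one.
Moreover, $x$ is above $x'$ with probability $t_x + (t_{xx'} - t_x) = t_{xx'}$.
This random utility model dominates $a$.
\end{IEEEproof}

\vspace{2mm}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:capacity}]
For positive $V$, Lemmas~\ref{lem:rank} and \ref{lem:tight} give
$C_0(W,V) \leq \max_P J_\calR(P,W)$.
The same bound holds for uncoded feedback, which is a special case.
Theorem~\ref{thm:ach} supplies the matching lower bounds.
\end{IEEEproof}

\begin{remark}
A channel with i.i.d.\ states known only to the decoder is a DMC whose output is the pair
$(Y,S)$, and a channel whose states are known to neither party is a DMC as well.
The input alphabet is unchanged in both cases.
Theorem~\ref{thm:capacity} therefore determines $C_0^*$ in these two models of \cite{kwt}
whenever $|\calX| \leq 3$, for any number of states and outputs.
\myqed
\end{remark}

\begin{example}[Typewriter channels]
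\label{ex:typewriter}
Let $\calX = \calY = \mathbb{Z}_k$, $k \geq 3$, with $W(x|x) = 1-p$ and $W(x+1|x) = p$,
where $0 < p \leq 1/2$.
The menus are $N_y = \{y-1, y\}$, so the channel is planar.
We claim that
\begin{equation}
\label{eq:typewriter}
  C_0^*(W) =
  \begin{cases}
    (1-p) \log(k-1) , & p \leq 1/k , \\
    \log k - h(p) ,   & p \geq 1/k .
  \end{cases}
\end{equation}
A random rotation of the increasing ranking has $a(y-1|N_y) = 1/k$ for all $y$, and a
random rotation of the decreasing one has $a(y-1|N_y) = 1 - 1/k$.
For $p \geq 1/k$ the posterior under the uniform input is a mixture of the two, and so
$C_0^* = C = \log k - h(p)$.

For $p \leq 1/k$ the first model and the uniform input give the rate $(1-p)\log(k-1)$.
For the reverse inequality, note that every $\calR$-bounded weight $w$ satisfies
\begin{equation}
\label{eq:weak}
  J_\calR(P,W) \leq L(P,W,w)
\end{equation}
by Jensen's inequality.
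Take $w(x,x) = \frac{1-p}{k-1}$ and $w(x,x+1) = p$.
This weight is $\calR$-bounded, since $p \leq \frac{1-p}{k-1}$ and every ranking prefers
$y-1$ to $y$ for at least one $y$.
It gives $L = (1-p)\log(k-1)$ for every $P$.

The Shannon capacity thus survives feedback noise exactly when $p \geq 1/k$, whereas the
channel law factorizes only at $p = 1/2$.
For $k = 3$ and $p \leq 1/3$ we also obtain $\Czu(W) \leq 1-p$, in place of the bound
$\Czu(W) \leq 1$ of \cite{blstri}.
In particular, $\Czu(W) < C(W)$ for all $p < 1/3$.
\myqed
\end{example}

\begin{example}[The formula does not hold for all DMCs]
\label{ex:pentagon}
Let $\calX = \calY = \mathbb{Z}_5$, $W(x|x) = 1-p$, and $W(x \pm 1|x) = p/2$.
A ranking has at most two local maxima on a pentagon, so the weight $w(x,x) = (1-p)/2$,
$w(x,x \pm 1) = p/5$ is $\calR$-bounded.
By \eqref{eq:weak}, $J_\calR(P,W) \leq 1 - p + p \log\frac{5}{2}$ for all $P$.
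However, no word of Shannon's code $\{(i,2i)\}$ \cite{shannon} can be received as another.
This code turns two channel uses into an erasure channel, which shows that
$C_0^*(W) \geq \frac{1}{2} (1-p)^2 \log 5$.
For small $p$ this exceeds the right-hand side of \eqref{eq:main}.
\myqed
\end{example}


\section{Attaining the Shannon Capacity}
\label{sec:criterion}

Deciding whether there is any loss is a less demanding task than computing it, and we can
do so for a further class of channels.

\begin{theorem}
\label{thm:criterion}
For every DMC $W$, if the posterior under some capacity-achieving input distribution is a
random utility model, then $C_0^*(W) = C(W)$.
If $W$ is ternary, planar, or union-closed, then the converse holds as well.
\end{theorem}

For union-closed channels we use a second relaxation of $\calR$.
Let $\calR_2$ be the set of arrays of the form
\begin{equation}
\label{eq:R2}
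  a(x|N) = \sum_{S :\, N \subseteq S \subseteq \calX} \pi(x,S) , \qquad \pi \geq 0 ,
\end{equation}
that satisfy $\sum_{x \in N} a(x|N) \leq 1$ for every nonempty $N \subseteq \calX$.
To see that $\calR \subseteq \calR_2$, let $\pi(x,S)$ be the probability that $S$ is the
set of inputs ranked no higher than $x$.

\begin{lemma}
\label{lem:shorten}
For every DMC $W$, $C_0^*(W) \leq \max_P J_{\calR_2}(P,W)$.
\end{lemma}
\begin{IEEEproof}
Let $V$ be positive and let $w$ be $\calR_2$-bounded.
By Lemmas~\ref{lem:kraft} and \ref{lem:dual} it suffices to prove \eqref{eq:kraft} with
$v = V$.
By linear programming duality there are numbers $\nu(N) \geq 0$, indexed by the nonempty
subsets of $\calX$, such that $\sum_N \nu(N) \leq 1$ and, for all
$x \in S \subseteq \calX$,
\begin{equation}
\label{eq:nu}
  \sum_{y :\, x \in N_y \subseteq S} w(x,y) \leq \sum_{N :\, x \in N \subseteq S} \nu(N) .
\end{equation}

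A \emph{scheme} of length $n$ is a set $\calD$ of pairs $(m,y^n)$, each with a word
$x^n(m,y^n) \in N(y^n)$, that has two properties.
First, the letter $x_i$ depends only on $(m,y^{i-1})$.
Second, $x^n(m',y'^n) \notin N(y^n)$ for any members $(m,y^n)$ and $(m',y'^n)$ with
$m \neq m'$.
The weight of a member is $\prod_i w(x_i,y_i)$.
We prove by induction on $n$ that every scheme has total weight at most one.
For $n = 0$ the second property allows at most one member, whose weight is one.

Let $n \geq 1$.
A prefix $\xi = (m,y^{n-1})$ of a member of $\calD$ determines a word $x^{n-1}(\xi)$, a
weight $\omega(\xi)$, and the next input $x_n(\xi)$.
Let $S(\xi)$ be the union of the menus $N_y$ over all $y$ with $(\xi,y) \in \calD$.
For each nonempty $N \subseteq \calX$ put
\begin{equation}
  \calD_N \defeq \{ \xi : x_n(\xi) \in N \subseteq S(\xi) \} .
\end{equation}
This is a scheme of length $n-1$.
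Indeed, suppose that $\xi = (m,y^{n-1})$ and $\xi'$ are members of $\calD_N$ with different
messages and that $x^{n-1}(\xi') \in N(y^{n-1})$.
Since $x_n(\xi') \in N \subseteq S(\xi)$, there is a $y$ with $(\xi,y) \in \calD$ and
$x_n(\xi') \in N_y$.
This contradicts the second property of $\calD$.
By \eqref{eq:nu} and the induction hypothesis, the weight of $\calD$ is
\begin{align}
\nonumber
  \sum_\xi \omega(\xi) \!\! \sum_{y : (\xi,y) \in \calD} \!\!\! w(x_n(\xi),y)
    &\leq \sum_N \nu(N) \sum_{\xi \in \calD_N} \omega(\xi) \\
    &\leq 1 .
\end{align}

To apply this to a code, draw independent random maps $\zeta_i : \calB \to \calZ$ with
$\prob[\zeta_i(b) = z] = V(z|b)$, and keep the transcripts in $\calT_n$ that have
$z_i = \zeta_i(b_i)$ for all $i$.
Those kept are determined by $(m,y^n)$, and they have the first property of a scheme.
They also have the second.
Namely, if $x'^n \in N(y^n)$, then $(m',y^n,z'^n)$ has positive probability because $V$ is
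positive, and this forces $m' = m$.
A transcript is kept with probability $\prod_i V(z_i|b_i)$, so averaging over the maps
gives \eqref{eq:kraft}.
\end{IEEEproof}

\vspace{2mm}
When $\calN$ consists of all nonempty subsets of $\calX$, the next lemma is Falmagne's
characterization of random utility models \cite{falmagne}.
Our proof extends the flow argument of Fiorini \cite{fiorini}.

\begin{lemma}
\label{lem:flow}
Let $\calN$ be a family of nonempty subsets of $\calX$ that contains the union of any two
intersecting members.
If $a \in \calR_2$ and $\sum_{x \in N} a(x|N) = 1$ for all $N \in \calN$, then $a$ agrees
on $\calN$ with a random utility model.
\end{lemma}
\begin{IEEEproof}
The \emph{components} of a set $S$ are the maximal members of $\calN$ contained in $S$.
They are pairwise disjoint, and every member of $\calN$ contained in $S$ lies in exactly
one of them.
In \eqref{eq:R2}, move the mass $\pi(x,S)$ to $(x,T)$, where $T$ is the component of $S$
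containing $x$, and discard it if there is no such component.
This does not change $a(x|N)$ for $N \in \calN$, so we may assume that $\pi(x,S) = 0$
unless $S \in \calN$.
For $T \in \calN$ let $\mathrm{out}(T) \defeq \sum_{x \in T} \pi(x,T)$ and
\begin{align*}
  \mathrm{in}(T) \defeq {}&\one\{T \text{ is a component of } \calX\} \\
   &+ \sum_{x,S} \pi(x,S)\, \one\{T \text{ is a component of } S \setminus \{x\}\} .
\end{align*}
For every $N \in \calN$, using $\sum_{x \in N} a(x|N) = 1$ in the second equality,
\begin{equation*}
  \sum_{T \supseteq N} \mathrm{in}(T)
   = 1 + \!\!\! \sum_{x,S :\, N \subseteq S \setminus \{x\}} \!\!\! \pi(x,S)
   = \sum_{T \supseteq N} \mathrm{out}(T) .
\end{equation*}
Downward induction on $|N|$ gives $\mathrm{in}(N) = \mathrm{out}(N)$.

Consider the following random procedure.
The components of $\calX$ are visited.
Whenever a set $T$ is visited, a \emph{leader} $x \in T$ is drawn with probability
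$\pi(x,T)/\mathrm{out}(T)$, and the components of $T \setminus \{x\}$ are visited in turn.
By downward induction, $T$ is visited with probability
$\mathrm{in}(T) = \mathrm{out}(T)$.
The procedure is thus well defined, and $T$ is visited with leader $x$ with probability
$\pi(x,T)$.

Rank the leaders from the top in the order in which they were drawn, and put the remaining
inputs last.
The leader of each visited set is then its top.
For $N \in \calN$, the visited sets containing $N$ form a chain, and only the smallest of
them has its leader in $N$.
That leader is the top of $N$.
Hence $x$ is the top of $N$ with probability $\sum_{T \supseteq N} \pi(x,T) = a(x|N)$.
\end{IEEEproof}

\vspace{2mm}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:criterion}]
Sufficiency follows from Theorem~\ref{thm:ach}(a), since $C_0^*(W) \leq C(W)$ by
Lemma~\ref{lem:rank}.
For ternary and planar channels, necessity follows from \eqref{eq:main}.

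Let $W$ be union-closed and suppose that $C_0^*(W) = C(W)$.
By Lemma~\ref{lem:shorten} there exist $P$ and $a \in \calR_2$ with
\begin{equation*}
  C(W) \leq I(P,W) - \sum_{x,y} P(x) W(y|x) \log \frac{P_{X|Y}(x|y)}{a(x|N_y)} .
\end{equation*}
As $\sum_x a(x|N_y) \leq 1$, the last sum is nonnegative, and it vanishes only if
$a(\cdot|N_y) = P_{X|Y}(\cdot|y)$ whenever $P_Y(y) > 0$.
So this equality holds, and $P$ achieves capacity.
The menus of the outputs with $P_Y(y) > 0$ are precisely the menus that meet the support of
$P$.
They form a family $\calN$ to which Lemma~\ref{lem:flow} applies, and therefore
$\Delta(P,W) = 0$.
\end{IEEEproof}

\begin{remark}
The condition is a finite system of linear constraints on the posterior.
Suppose, for instance, that every nonempty subset of $\calX$ is a menu and that $P$ has
full support.
Then the posterior must depend on $y$ only through $N_y$, and by M\"obius inversion of
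\eqref{eq:R2} the remaining requirement is that it satisfy the Block--Marschak inequalities
\begin{equation}
  \sum_{S \supseteq N} (-1)^{|S \setminus N|}\, a(x|S) \geq 0 , \qquad x \in N .
\end{equation}
The first of these say that ruling out one input must not make another input less likely.

Since $\Czu \leq C_0^*$, in the three classes of Theorem~\ref{thm:criterion} the random
utility condition is also necessary for $\Czu(W) = C(W)$.
\myqed
\end{remark}


\section{Feedback Links With Disprovers}
\label{sec:trusted}

A feedback link with a disprover can give the transmitter some information that is
certain.
The next theorem shows that, next to a good positive link, every bit of such information
recovers exactly one bit of the loss $\Delta$.
We write $V_0 \times V_1$ for two independent links used in parallel.

\begin{theorem}
\label{thm:trusted}
Let $W$ be ternary or planar and have a disprover.
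Let $V_1$ be positive with $C(V_1) > \log|\calY|$, and let $V_0$ be noiseless or have a
binary input.
Then
\begin{align}
\nonumber
  &C_0(W, V_0 \times V_1) \\
\label{eq:trusted}
  &\quad = \max_P \Big[ I(P,W) - \big( \Delta(P,W) - \Czu(V_0) \big)^+ \Big] .
\end{align}
In particular, this capacity equals $C(W)$ if and only if $\Czu(V_0) \geq \Delta(P,W)$ for
some capacity-achieving $P$.
\end{theorem}
\begin{IEEEproof}
Let $V = V_0 \times V_1$.
As $V_1$ is positive, the menu of an output of $V$ is determined by its first component,
and $C(V^\flat) = C(V_0^\flat)$.
Merging outputs with equal menus does not change $\Czu$ \cite[Prop.~II.1]{bls}.
The input-output graph of $V_0^\flat$ has no cycles, and for such channels $\Czu = C$
\cite{pinsker}.
Hence $C(V^\flat) = \Czu(V_0)$, and the converse follows from Lemmas~\ref{lem:rank} and
\ref{lem:tight}.
Achievability is proved in the Appendix.
\end{IEEEproof}


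\section{Concluding Remarks and Open Problems}
\label{sec:conclusion}

With noiseless feedback, the zero pattern of a channel alone decides whether errors can be
eliminated at no cost in rate.
With noisy feedback the values of the transition probabilities matter too.
In the classes treated here they matter through one property, namely whether the posterior
can be produced by ranking the inputs at random.

The following questions remain open:
\begin{itemize}
\item
We conjecture that the random utility condition is necessary for $C_0^*(W) = C(W)$ for
every DMC.
Example~\ref{ex:pentagon} does not contradict this, as it concerns only the size of the
loss.
\item
Characterize the families of menus for which \eqref{eq:main} holds.
By Theorem~\ref{thm:capacity} and Example~\ref{ex:pentagon}, it always holds with three
inputs and can fail with five.
\item
Determine $C_0(W,V)$ for positive links of small capacity, and $C_0^{\mathrm{unc}}(W,V)$ at
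a fixed noise level.
Our upper bounds apply to both, but we do not know when they are attained.
The first problem includes the determination of $\Czu$.
\item
Extend the results to channels whose states are known to the encoder, causally or
non-causally.
\end{itemize}


\appendix[Achievability in Theorem~\ref{thm:trusted}]

Let $\rho = \Czu(V_0)$.
The right-hand side of \eqref{eq:trusted} equals
$\max_P \min\{ I(P,W), J_\calR(P,W) + \rho \}$.
Let $R > 0$ be smaller than this number.
As in the proof of Theorem~\ref{thm:ach}, choose a rational $P$ and a positive
$a \in \calR$ such that $R < I(P,W)$ and $R < H(P) - r + \rho$, with $r$ as in
\eqref{eq:r}.
By Theorem~\ref{thm:ach}(a) we may assume that $R \geq H(P) - r$.
Take $\epsilon > 0$ so small that
\begin{align}
\label{eq:r1}
  r'  &\defeq H(P) - R - \epsilon > H(X|Y) + \epsilon , \\
\label{eq:r2}
  r'' &\defeq r + 4\epsilon - r' < \rho .
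\end{align}

We modify the round in the proof of Theorem~\ref{thm:ach}(a), using $V_1$ to return the
outputs.
The certificate $\gamma(\bx_k,\bz_k)$ is first relabeled by a permutation $\psi_k$ of
$\{0,1\}^{n(r+4\epsilon)}$.
It is then split into a head $c'_k$ of $nr'$ bits and a tail $c''_k$ of $nr''$ bits.
Only the heads are sent forward, so each block has room for $nR$ message bits.

The receiver again works backwards.
Given its estimate $\hat{c}'_k$ of the head, it searches for a unique codeword
$\hat{\bx}_k$ such that:
\begin{itemize}
\item[1)] $(\hat{\bx}_k,\by_k)$ is good;
\item[2)] $P_{X|Y}^n(\hat{\bx}_k|\by_k) \geq 2^{-n(H(X|Y)+\epsilon)}$;
\item[3)] The head of $\psi_k(\gamma(\hat{\bx}_k,\by_k))$ is $\hat{c}'_k$.
\end{itemize}
It reads $\hat{c}'_{k-2}$ from $\hat{\bx}_k$, and lets $\hat{c}''_k$ be the tail of
$\psi_k(\gamma(\hat{\bx}_k,\by_k))$.

A \emph{session} consists of $K'$ such rounds, each carrying new message bits, followed by
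one idle round.
The strings $\hat{c}''_k$ of every round are returned over $V_0$ during the next round,
with an erasure-only code.
This is possible by \eqref{eq:r2}.
If a search has failed, arbitrary strings are sent.
At the end of the session the transmitter sends one bit with an erasure-only code of length
$n$ for $W$.
The bit is \textsc{ack} if and only if every $\hat{c}''_k$ was received and equals $c''_k$.
The receiver stops if it obtains \textsc{ack}, has suffered no erasure, and has succeeded
in all its searches.
Otherwise the session is repeated.

Suppose that the receiver stops.
In every round $\hat{c}'_K$ and $\hat{c}'_{K-1}$ are correct, having been sent with an
erasure-only code.
If $\hat{c}'_k$ is correct, then the \textsc{ack} implies that
$\gamma(\hat{\bx}_k,\by_k) = \gamma(\bx_k,\bz_k)$.
Call this certificate $c$.
We have $\bx_k \in A_c \cap N(\by_k)$ by Lemma~\ref{lem:cert}(i), and
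$A_c \cap N(\by_k) = \{\hat{\bx}_k\}$ by Lemma~\ref{lem:cert}(ii).
So $\hat{\bx}_k$ and $\hat{c}'_{k-2}$ are correct.
By backward induction the code is zero-error, for every choice of the permutations.

Now choose the permutations independently and uniformly, one for each block of the
session.
With probability tending to one, $\bz_k = \by_k$ and the transmitted word satisfies 1)--3)
with the true head.
At most $2^{n(H(X|Y)+\epsilon)}$ other words satisfy 1) and 2), and by
Lemma~\ref{lem:cert}(ii) their certificates differ from that of $\bx_k$.
The permutation $\psi_k$ is independent of $(\bx_k,\by_k)$, so each of these words has the
true head with probability at most $2^{-nr'}$.
By \eqref{eq:r1}, the probability that any of them does tends to zero.

The failure probability of a session, averaged over messages and permutations, thus
vanishes as $n \to \infty$.
Fix permutations that are at least as good as the average, and discard the worse half of
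the messages.
The failure probability then vanishes uniformly in the message, so the expected number of
sessions tends to one.
Letting $n \to \infty$ and then $K, K' \to \infty$ shows that the rate $R$ is achievable.
\hfill\IEEEQED


\begin{thebibliography}{99}

\bibitem{burnashev}
M. V. Burnashev, ``Data transmission over a discrete channel with feedback. Random
transmission time,'' \emph{Probl. Inf. Transm.}, vol.~12, no.~4, pp.~250--265, 1976.

\bibitem{massey}
J. L. Massey, ``Zero error,'' lecture slides, Winter School of Information Theory, 2007.

\bibitem{bunte+lapidoth}
C. Bunte and A. Lapidoth, ``The zero-undetected-error capacity of discrete memoryless
channels with feedback,'' in \emph{Proc. Allerton Conf.}, 2012, pp.~1838--1842.

\bibitem{kwt}
M. Kova\v{c}evi\'c, C. Wang, and V. Y. F. Tan, ``Fundamental limits of communication over
state-dependent channels with feedback,'' arXiv:1712.07756.

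\bibitem{ad1}
M. Asadi and N. Devroye, ``The adaptive zero-error capacity for a class of channels with
noisy feedback,'' arXiv:1704.01215.

\bibitem{forney}
G. D. Forney, Jr., ``Exponential error bounds for erasure, list, and decision feedback
schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, no.~2, pp.~206--220, 1968.

\bibitem{ad2}
M. Asadi and N. Devroye, ``On the zero-error capacity of channels with rate limited
noiseless feedback,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018.

\bibitem{csiszar+narayan}
I. Csisz\'ar and P. Narayan, ``Channel capacity for a given decoding metric,''
\emph{IEEE Trans. Inf. Theory}, vol.~41, no.~1, pp.~35--43, 1995.

\bibitem{pinsker}
M. S. Pinsker and A. Yu. Sheverdyaev, ``Transmission capacity with zero error and
erasure,'' \emph{Probl. Peredachi Inf.}, vol.~6, no.~1, pp.~20--24, 1970.

\bibitem{bls}
C. Bunte, A. Lapidoth, and A. Samorodnitsky, ``The zero-undetected-error capacity
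approaches the Sperner capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014;
arXiv:1309.4930.

\bibitem{ppv}
Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Feedback in the non-asymptotic regime,''
\emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, pp.~4903--4925, 2011.

\bibitem{block+marschak}
H. D. Block and J. Marschak, ``Random orderings and stochastic theories of responses,'' in
\emph{Contributions to Probability and Statistics}. Stanford Univ. Press, 1960,
pp.~97--132.

\bibitem{blahut}
R. E. Blahut, ``Computation of channel capacity and rate-distortion functions,''
\emph{IEEE Trans. Inf. Theory}, vol.~18, no.~4, pp.~460--473, 1972.

\bibitem{luce}
R. D. Luce, \emph{Individual Choice Behavior}. Wiley, 1959.

\bibitem{blstri}
C. Bunte, A. Lapidoth, and A. Samorodnitsky, ``The zero-undetected-error capacity of the
low-noise cyclic triangle channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013.

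\bibitem{ahlswede}
R. Ahlswede, ``Channels with arbitrarily varying channel probability functions in the
presence of noiseless feedback,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~25,
pp.~239--252, 1973.

\bibitem{acz}
R. Ahlswede, N. Cai, and Z. Zhang, ``Erasure, list, and detection zero-error capacities for
low noise and a relation to identification,'' \emph{IEEE Trans. Inf. Theory}, vol.~42,
no.~1, pp.~55--62, 1996.

\bibitem{cklms}
I. Csisz\'ar, J. K\"orner, L. Lov\'asz, K. Marton, and G. Simonyi, ``Entropy splitting for
antiblocking corners and perfect graphs,'' \emph{Combinatorica}, vol.~10, pp.~27--40, 1990.

\bibitem{haemers}
W. Haemers, ``On some problems of Lov\'asz concerning the Shannon capacity of a graph,''
\emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, pp.~231--232, 1979.

\bibitem{cfgls}
A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li, and L. A. Shepp, ``The Sperner
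capacity of linear and nonlinear codes for the cyclic triangle,''
\emph{J. Algebraic Combin.}, vol.~2, pp.~31--48, 1993.

\bibitem{blokhuis}
A. Blokhuis, ``On the Sperner capacity of the cyclic triangle,''
\emph{J. Algebraic Combin.}, vol.~2, pp.~123--124, 1993.

\bibitem{ly}
C. L. Lucchesi and D. H. Younger, ``A minimax theorem for directed graphs,''
\emph{J. London Math. Soc.} (2), vol.~17, pp.~369--374, 1978.

\bibitem{schrijver}
A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{shannon}
C. E. Shannon, ``The zero error capacity of a noisy channel,''
\emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, pp.~8--19, 1956.

\bibitem{falmagne}
J.-C. Falmagne, ``A representation theorem for finite random scale systems,''
\emph{J. Math. Psych.}, vol.~18, pp.~52--72, 1978.

\bibitem{fiorini}
S. Fiorini, ``A short proof of a theorem of Falmagne,'' \emph{J. Math. Psych.}, vol.~48,
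pp.~80--82, 2004.

\end{thebibliography}

\end{document}
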